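\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Portfolio with Ratio Type Rolling Evaluation:\\ Spontaneous Periodicity and Moving-Average Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fund manager who cannot sell short in a Black--Scholes market is rewarded on ratios of fund values over overlapping windows of length $\tau$. We find asymptotically optimal portfolios when the constrained Sharpe ratio $\theta$ is small. First, consider the long-run average of a non-concave reward on gross returns that touches its concave envelope around $1$ at two nondegenerate points $0<a<1<b$. Although continuously rolling windows distinguish no date, every nearly optimal fund stays close to a staircase with exactly one bet every $\tau$ units of time. With $\eps=\theta\sqrt\tau$, the worth of the risk premium to the manager falls from order $\eps$ under periodic evaluation to $(K+o(1))\eps^2\log(1/\eps)$, with $K$ explicit. Second, for smooth concave utility with discounting, we identify the optimal portfolio to second order in $\theta$ under general evaluation calendars. For power utility, or when gross returns are evaluated, it is a moving-average rule. In these two cases, as discounting vanishes, rolling windows leave the manager two thirds of the leading-order gain from gaming periodic evaluation.
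\end{abstract}

\section{Introduction}

In the portfolio problem of \cite{Mer71}, terminal wealth is judged once. A fund manager is judged repeatedly, each time against an earlier value of the same fund. \cite{TZ23} modelled this by applying an S-shaped utility to differences of wealth at consecutive evaluation dates. \cite{WYY23} replaced the difference by the ratio $X_{i\tau}/X_{(i-1)\tau}^{\gamma}$ and solved the problem for power and logarithmic utility without short-selling. Their model was extended to stochastic factors and convex constraints in \cite{WYY24a,WYY24b}. Non-concave periodic rewards with liquidation, position limits and rebalancing costs are treated in \cite{QYZ26} and \cite{BSY26}. In all of these papers one window closes before the next opens, which reduces the problem to a one-period problem and a fixed point.

The aim of this literature is to learn what periodicity does to the long-run portfolio. The natural comparison is an evaluation of the same length with no distinguished dates, in which the manager is judged at every time $t$ on the window $[t-\tau,t]$. Overlap is also common in practice, since bonuses are often tied to performance over several years \citep{MTG19}. One might hope that overlap prevents gaming, because a trade that improves one window disturbs many others. However, the state variable is now the whole path of the fund over the last $\tau$ units of time, and the one-period reduction is lost. The present paper solves this problem asymptotically, for a small constrained Sharpe ratio $\theta$, and finds that the hope is largely unfounded.

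Our main results concern non-concave rewards, such as those created by an option-like bonus. We take $\gamma=1$, the long-run average criterion, and a reward whose concave envelope is linear between two nondegenerate contact points $0<a<1<b$. Theorem \ref{thm:stair} shows that the manager rebuilds the calendar. Every nearly optimal fund is almost flat, except for bets that multiply it by $a$ or $b$ and recur at intervals of $\tau$. Theorem \ref{thm:value} gives the exact price of squeezing risk into such bursts. With $\eps=\theta\sqrt\tau$, the risk premium adds a term of order $\eps$ to the periodic value, but only $(K+o(1))\eps^2\log(1/\eps)$ to the rolling value. The constant $K$ is explicit. It is attained by an exposure inversely proportional to the time left until the next bet.

We then consider smooth concave utility, with discounting, any $\gamma\in(0,1]$, and a general distribution of windows. Theorem \ref{thm:concave} gives the optimal portfolio to second order in $\theta$. For $\gamma=1$ or for power utility, the manager compares the logarithm of the fund with its moving average, although asset returns are unpredictable. In the power utility model of \cite{WYY23} with $\gamma<1$, the rule follows the trend whatever the risk aversion. For a patient manager, rolling the window removes only one third of the leading-order gain from reacting to past performance.

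Several ideas are borrowed. The projection that handles the short-selling constraint is from \cite{XS92}. Concavification of incentive pay is due to \cite{Car00}, and the digital payoff in our periodic benchmark appears in \cite{Bro99}. \cite{GISW07} identified the power utility of returns as a manipulation-proof measure, and \cite{FY10} showed how fair gambles exploit performance fees. Expansions in the market price of risk for a single horizon are developed in \cite{LMZ18}. \cite{ZZ09} justified moving-average rules by predictability and model uncertainty, both of which are absent here. We know of no earlier counterpart of the rigidity estimate in Lemma \ref{lem:stair} or of the logarithmic law that follows from it. Our results describe nearly optimal portfolios; we do not claim that an exact optimizer exists.

Section \ref{sec:model} sets up the market and the evaluation schemes. Sections \ref{sec:nonconcave} and \ref{sec:concave} treat non-concave and concave utility. All proofs are in Section \ref{sec:proofs}.

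\section{Market Model and Problem Formulation}\label{sec:model}

Let $W$ be an $n$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The interest rate is $r$. There are $n$ stocks with constant mean returns $\mu$ and an invertible volatility matrix $\sigma$. Put $\xi=\sigma^{-1}(\mu-r\one)$.

A portfolio is a progressively measurable process $\pi$ of wealth proportions with values in $[0,\infty)^n$. We require it to be bounded on each bounded time interval. The bound is arbitrary, so there is no cap on leverage. We use $v=\sigma^{\mathsf T}\pi$ as the control. It takes values in the cone $\mathcal K=\sigma^{\mathsf T}[0,\infty)^n$, and the fund value in units of the bond satisfies
\begin{equation}
dX_t=X_t\,v_t\cdot(\xi\,dt+dW_t),\qquad X_0=x>0 .
\end{equation}
Let $\tilde\xi$ be the projection of $\xi$ on $\mathcal K$, and assume $\tilde\xi\ne0$. Write $\theta=|\tilde\xi|$ and $\be=\tilde\xi/\theta$. Then
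\begin{equation}\label{cone}
v\cdot\xi\le\theta\,v\cdot\be\quad\text{for }v\in\mathcal K,\qquad\text{with equality for }v\in[0,\infty)\be .
\end{equation}
In all limits, $\sigma$ and the direction of $\mu-r\one$ are fixed. Hence $\be$ and $|\xi|/\theta$ are fixed.

A window $(s,t)$ yields the reward $U(X_t/X_s^\gamma)$, where $\gamma\in(0,1]$. \emph{Periodic evaluation} uses the windows $((i-1)\tau,i\tau)$, $i\ge1$. \emph{Rolling evaluation} uses all windows of length $\tau$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\section{Rolling Evaluation under Non-Concave Utility}\label{sec:nonconcave}

In this section $\gamma=1$, and the two criteria are
\[
J^{\rm roll}(v)=\liminf_{\T\to\infty}\frac1\T\int_0^\T\E\, U\Big(\frac{X_{s+\tau}}{X_s}\Big)ds,\qquad
J^{\rm per}(v)=\liminf_{k\to\infty}\frac1k\sum_{i=1}^k\E\, U\Big(\frac{X_{i\tau}}{X_{(i-1)\tau}}\Big).
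\]
Their suprema over portfolios are $V^{\rm roll}$ and $V^{\rm per}$. We let $\eps=\theta\sqrt\tau$ tend to $0$. This covers small risk premia as well as short windows in a fixed market.

\begin{Assumption}\label{ass1}
The function $U:(0,\infty)\to\mathbb R$ is continuous and nondecreasing, and $U(y)\le C(1+y^p)$ for some $p\in(0,1)$. There are $0<a<1<b$, $\lambda>0$ and $U_*\in\mathbb R$ such that
\[
G(y):=U_*+\lambda(y-1)-U(y)
\]
is nonnegative, vanishes exactly at $a$ and $b$, and satisfies $G(0+)>0$. Near $a$ and $b$, $U$ is $C^2$ with $U''<0$.
\end{Assumption}

The assumption holds for $U(y)=u(y+k(y-1)^+)$, where $k>0$ and $u$ is a power or logarithmic utility. This describes a risk averse manager with a stake in the fund and a call option. It excludes rewards for which the best gamble ends in bankruptcy, that is, $a=0$.

The number $U_*$ is the expected reward of the fair bet that pays $b$ with probability $q=(1-a)/(b-a)$ and $a$ otherwise. Put
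\begin{equation}\label{K}
\kappa(y)=-y^2U''(y),\qquad \bar\kappa=(1-q)\kappa(a)+q\kappa(b),\qquad
K=\lambda^2\Big(\frac{1-q}{\kappa(a)+\bar\kappa}+\frac{q}{\kappa(b)+\bar\kappa}\Big).
\end{equation}
Let $\omega(y)$ be the point of $\{a,b\}$ nearest to $y$, with ties resolved in favour of $a$.

\subsection{Main Results}

We begin with the periodic benchmark. Let $z_q$ be the level that a standard normal variable exceeds with probability $q$.

\begin{prop}\label{prop:per}
Under Assumption \ref{ass1}, $V^{\rm per}=U_*+\lambda(b-a)(2\pi)^{-1/2}e^{-z_q^2/2}\,\eps+O(\eps^2)$.
\end{prop}

Put $\eta_0=\min\{1-a,b-1\}/3$. For the window opening at $s$, define its outcome and its betting time by
\[
\omega^s=\omega(X_{s+\tau}/X_s),\qquad T^s=\max\{t\in[0,\tau]:|X_{s+t}/X_s-\omega^s|\ge\eta_0\}.
\]
The next theorem says that this one betting time determines the later ones.

\begin{thm}[Spontaneous periodicity]\label{thm:stair}
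Let Assumption \ref{ass1} hold and fix $N\ge3$. There is $C_N$ such that the following holds for all small $\eps$. If $\Delta\ge0$ and $J^{\rm roll}(v)\ge U_*-\Delta$, then for every $t\in[0,N\tau]$,
\[
\limsup_{\T\to\infty}\frac1\T\int_0^\T\E\Big[\Big(\log\frac{X_{s+t}}{X_s}-\sum_{k\ge0}\one_{\{t>T^s+k\tau\}}\log\omega^{s+k\tau}\Big)^2\wedge1\Big]ds
\le C_N\Big(\Delta+\eps^2\log\frac1\eps\Big).
\]
\end{thm}

We now describe a portfolio $v^\eps$. Write $L=\log(1/\eps)$, $\omega_0=a$ and $\omega_k=\omega(X_{k\tau}/X_{(k-1)\tau})$. For $t=(k-h)\tau$ with $k\ge1$ and $h\in[0,1)$, set
\begin{equation}\label{burst}
v^\eps_t=\Big(\frac{\theta\lambda}{(\kappa(\omega_{k-1})+\bar\kappa)\,h}\one_{\{\eps^2L^4\le h\le1/2\}}+\frac{H_\eps}{\sqrt\tau}\one_{\{h\le\eps^2\}}\Big)\be
\end{equation}
until $X_t/X_{(k-1)\tau}$ reaches $a$ or $b$, and $v^\eps_t=0$ from then until $k\tau$. The constant $H_\eps$ is so large that a driftless geometric Brownian motion with volatility $H_\eps$, started anywhere in $(a,b)$, exits within time $\eps^2$ with probability at least $1-\eps^3$.

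\begin{thm}[The logarithmic law]\label{thm:value}
Under Assumption \ref{ass1}, as $\eps\to0$,
\[
V^{\rm roll}=U_*+(K+o(1))\,\eps^2\log\frac1\eps ,
\]
and $J^{\rm roll}(v^\eps)$ has the same expansion.
\end{thm}

\subsection{Quantitative Properties and Financial Implications}

By Theorem \ref{thm:value}, every portfolio that is optimal up to $o(\eps^2L)$ satisfies Theorem \ref{thm:stair} with $\Delta=0$ for small $\eps$. So rolling the window changes neither the size nor the frequency of the manager's gambles. It changes their duration. Under periodic evaluation the gamble can be spread over the whole period, and it then collects a premium of order $\eps$. Under rolling evaluation a slow gamble spoils every window that opens or closes while it is in progress. The manager therefore gambles almost instantly and forgoes nearly all of the premium.

The constant $K$ has a simple reading. A small gain or loss made a time $h\tau$ before a bet can be absorbed by adjusting the odds of that bet. It then disturbs only the windows that close before the bet, where the curvature is $\kappa(\omega_{k-1})$, and those that open before the bet, where the mean curvature is $\bar\kappa$. Each group has weight $h$. This gives the exposure in \eqref{burst}, and integrating $1/h$ over $(\eps^2,1)$ gives the logarithm.

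For example, let $U(y)=\log(y+(y-1)^+)$. Then $a=1/(2\log2)$ and $b=a+1/2$, so each bet loses about $28\%$ or gains about $22\%$. The leading corrections to $U_*$ are about $0.27\,\eps$ under periodic evaluation and $0.50\,\eps^2\log(1/\eps)$ under rolling evaluation.

\section{Rolling Evaluation under Concave Utility}\label{sec:concave}

We now allow any $\gamma\in(0,1]$ and discount at a rate $\delta>0$. A \emph{calendar} is a probability measure $\nu$ on $\{(s,t):0\le s<t\}$ such that
\begin{equation}\label{calendar}
ce^{-\delta u}\le\nu(s\le u<t)\le\nu(u<t)\le Ce^{-\delta u},\qquad u\ge0 .
\end{equation}
The periodic calendar $\nu^{\rm per}$ gives the window $((i-1)\tau,i\tau)$ a weight proportional to $e^{-\delta i\tau}$. The rolling calendar $\nu^{\rm roll}$ gives the window $((t-\tau)^+,t)$ the weight $\delta e^{-\delta t}dt$. Put
\[
J(v)=\E\int U(X_t/X_s^\gamma)\,\nu(ds,dt),\qquad V=\sup_vJ(v).
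\]
For $U(y)=y^\alpha/\alpha$ and $\nu=\nu^{\rm per}$ this is, up to a positive factor, the criterion of \cite{WYY23} with discount rate $\delta+r\alpha(1-\gamma)$. Let $V^{\rm det}$ be the supremum over deterministic $v$. The \emph{gaming gain} $V-V^{\rm det}$ is what the manager earns by reacting to past performance. We fix $\nu$ and let $\theta\to0$.

\begin{Assumption}\label{ass2}
The function $U$ is concave and strictly increasing, and $-C(1+y^{-C})\le U(y)\le C(1+y^p)$ for some $p\in(0,1)$. Near $y_0=x^{1-\gamma}$ it is $C^5$ with $U''<0$.
\end{Assumption}

\subsection{Main Results}

Normalize $U(y_0)=0$ and $y_0U'(y_0)=1$. Let $\rho$ be the relative risk aversion $-yU''(y)/U'(y)$ at $y_0$, and let $\dot\rho$ be its derivative in $\log y$ at $y_0$. The weights of open and future windows at time $u$ are $\nu_o(u)=\nu(s\le u<t)$ and $\nu_f(u)=\nu(u<s)$. Define the functions
\[
w_i=\nu_o+(1-\gamma)^i\nu_f\quad(i=1,2),\qquad w=w_1-(1-\rho)w_2,\qquad m=w_1/w .
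\]
For a continuous path $\ell$, let $\bar\ell_u=\nu_o(u)^{-1}\int_{\{s\le u<t\}}\ell_s\,d\nu$ be its average over the opening dates of the open windows. With all coefficients evaluated at $u$, set
\begin{equation}\label{Lambda}
\Lambda_u(\ell)=\frac{\gamma\nu_o\big(\gamma(1-\gamma)(1-\rho)^2\nu_f-\dot\rho w_1\big)}{w^2}\,(\ell_u-\bar\ell_u)-\frac{(1-\gamma)\dot\rho\,w_1w_2}{w^2}\,\ell_u .
\end{equation}
Finally, put $Z_u=\int_0^um\,\be\cdot dW$ and $\mathcal G(\nu)=\frac12\int_0^\infty w(u)\,\E[\Lambda_u(Z)^2]\,du$.

\begin{thm}\label{thm:concave}
Let Assumption \ref{ass2} and \eqref{calendar} hold, and write $\ell=\log(X/x)$. As $\theta\to0$:
\begin{itemize}
\item[(1)] $V-V^{\rm det}=\mathcal G(\nu)\,\theta^4+o(\theta^4)$.
\item[(2)] The feedback rule $\hat v_u=\theta\big((m(u)+\Lambda_u(\ell))^+\wedge2m(u)\big)\be$ satisfies $J(\hat v)=V-o(\theta^4)$.
\item[(3)] For every family of portfolios with $J(v)=V-o(\theta^4)$, the process $\theta^{-2}\big(v-\theta(m+\Lambda(\ell))\be\big)$ tends to $0$ in the measure $e^{-\delta u}du\otimes\PP$.
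\end{itemize}
\end{thm}

\subsection{Quantitative Properties and Financial Implications}

In two cases \eqref{Lambda} contains only the moving-average term:
\begin{align}
\Lambda_u(\ell)&=-\frac{\dot\rho}{\rho^2}(\ell_u-\bar\ell_u)&&\text{if }\gamma=1,\label{case1}\\
\Lambda_u(\ell)&=\frac{\alpha^2\gamma^2(1-\gamma)\nu_o\nu_f}{w^2}(\ell_u-\bar\ell_u)&&\text{if $U$ is a power utility with exponent $\alpha$.}\label{case2}
\end{align}
Under $\nu^{\rm per}$, the signal $\ell_u-\bar\ell_u$ is the log return since the last evaluation. Under $\nu^{\rm roll}$ and for $u\ge\tau$, $\bar\ell_u$ is a moving average of $\ell$ over $[u-\tau,u]$, whose weights become uniform as $\delta\to0$. In \eqref{case1} the manager follows the trend if relative risk aversion decreases at $y_0$, and trades against it if relative risk aversion increases. In \eqref{case2} with $\gamma<1$ the manager always follows the trend.

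\begin{corollary}[The two-thirds law]\label{cor}
\begin{itemize}
\item[(1)] If $\gamma=1$ and $\dot\rho\ne0$, or if $\gamma<1$ and $U$ is a power utility with $\alpha\ne0$, then $\mathcal G(\nu^{\rm roll})/\mathcal G(\nu^{\rm per})\to2/3$ as $\delta\to0$.
\item[(2)] If $\gamma=1$, every calendar whose windows all have length $\tau$ satisfies
\[
\tfrac23\,\mathcal G(\nu^{\rm per})\le\mathcal G(\nu)\le\mathcal G(\nu^{\rm per})=\frac{\dot\rho^2\tau^2}{4\rho^5}.
\]
\end{itemize}
\end{corollary}

Thus, when gross returns are evaluated, no staggering of windows of a given length removes more than a third of the leading-order gaming gain.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:nonconcave}}

Rescale time so that $\tau=1$ and $\theta=\eps$. Write $R_s=X_{s+1}/X_s$ and fix $N\ge3$. Constants may depend on $U$ and $N$, but not on $\eps$ or the portfolio.

We replace $U$ by $U\vee(-C_0)$, with $C_0$ so large that Assumption \ref{ass1} persists and $U$ is unchanged on $[a^2/b,\infty)$. This can only raise the criteria. It does not affect the portfolios used for lower bounds, whose window returns are at least $a^2/b$.

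The three lemmas below concern the relaxed dynamics $dX=Xv\cdot(\eps\be\,dt+dW)$, where $v$ is any $\mathbb R^n$-valued control that is bounded on bounded intervals. We use them in two ways. By \eqref{cone}, replacing $\xi$ by $\eps\be$ raises every $R_s$, so upper bounds on values carry over. Also, the true fund has these dynamics with $(|\xi|,\xi/|\xi|)$ in place of $(\eps,\be)$, and $|\xi|$ is a fixed multiple of $\eps$.

Let $\chi(y)=y^2\wedge1$. Let $\psi(y)=y^2$ for $|y|\le1$ and $\psi(y)=2|y|-1$ otherwise. The function $\psi$ is convex, and both functions satisfy $F(y+z)\le2F(y)+2F(z)$. For $z$ in a compact subset of $(0,\infty)$, the quantities $\chi(y-z)$ and $\chi(\log y-\log z)$ are comparable. Assumption \ref{ass1} gives
\begin{equation}\label{Gbounds}
G_0(y):=c\,\psi(\operatorname{dist}(y,[a,b]))\le c\,\psi(y-\omega(y))\le G(y)\le C(1+y),
\end{equation}
and $G_0$ is convex.

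We will move the time origin, so $\F_0$ need not be trivial. Given an origin, put $\beta_t=\be\cdot(W_t-W_0)+\eps t$ and define $\Q$ by
\[
d\PP/d\Q=D:=\exp\big(\eps\beta_{N+4}-\eps^2(N+4)/2\big).
\]
On $[0,N+4]$, $\beta$ is a $\Q$-Brownian motion and $X/X_0$ is a $\Q$-martingale. \emph{In this subsection $\E$ denotes expectation under $\Q$.} Put $g_s=\E\,G(R_s)$.

\begin{lem}\label{lem:red}
For $s\in[0,N+3]$,
\begin{equation}\label{red1}
\E^\PP U(R_s)=U_*-g_s+\eps\lambda\,\E[\omega(R_s)\beta_{N+4}]+O(\eps\sqrt{g_s}+\eps^2).
\end{equation}
Let $J_\T=\T^{-1}\int_0^\T\E^\PP U(R_s)ds$, and then move the origin to an independent uniform point of $[0,\T]$. For all large $\T$ there is $g\in[\eps^2,C]$ such that, for $s\in[0,N+3]$,
\begin{equation}\label{red2}
g_s=g+O(\eps\sqrt g)\le Cg,\qquad J_\T=U_*-g+\eps\lambda\,\E[\omega(R_s)\beta_{N+4}]+O(\eps\sqrt g).
\end{equation}
\end{lem}

\begin{proof}
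Since $\E R_s=1$, we have $\E\,U(R_s)=U_*-g_s$ and $g_s\le C$. The difference $|U(y)-U(\omega(y))|$ is at most $C|y-\omega(y)|$ for $y\le2b$, and at most $Cy^p$ for $y>2b$. By \eqref{Gbounds}, $U(R_s)-U(\omega(R_s))$ therefore has norm $O(\sqrt{g_s})$ in the Lebesgue space with exponent $2\wedge p^{-1}>1$. Moreover, $D=1+\eps\beta_{N+4}+O(\eps^2)$ in all moments, and $U(\omega(y))=U_*+\lambda(\omega(y)-1)$. H\"older's inequality applied to $\E[(D-1)U(R_s)]$ gives \eqref{red1}.

The variable $Y_s=\E[G(R_s)|\F_s]$ lies in $[0,C]$, and its definition does not depend on the origin. Before the shift, $\E^\PP Y_s$ and $\E^\PP U(R_s)$ are bounded functions of $s$. After the shift they vary by $O(1/\T)$ on $[0,N+3]$, which is at most $\eps^2$ for large $\T$. Put $g=\eps^2+\E^\PP Y_0$. Then $|g_s-\E^\PP Y_s|=|\E^\PP[(D^{-1}-1)Y_s]|\le C\eps\sqrt g$, and \eqref{red2} follows.
\end{proof}

We keep this random origin and normalize $X_0=1$. Until the proof of the lower bound, we use the notation
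\[
\omega_k=\omega(R_k),\qquad T_k=T^k,\qquad t_k=T_0+k .
\]

\begin{lem}\label{lem:stair}
For $t\in[0,N]$ and $1\le k\le N+1$,
\begin{align}
\E\,\chi\Big(\log X_t-\sum_{j\ge0}\one_{\{t>t_j\}}\log\omega_j\Big)&\le Cg,\label{stair1}\\
\E\int_{t_{k-1}}^{t_k}\psi(R_s-\omega_k)\,ds&\le Cg.\label{stair2}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: a pointwise inequality.} For $A>0$, let $\omega^*=b$ if $A\ge1$ and $\omega^*=a$ if $A<1$. We claim that
\begin{equation}\label{point}
G(y)+G_0(y/A)\ge c\,\chi(A-1)\,\psi(y-\omega^*),\qquad y>0 .
\end{equation}
If $\omega(y)=\omega^*$ or $y\ge2b$, this follows from \eqref{Gbounds}. In the other cases $\psi(y-\omega^*)\le C$, so it suffices to bound the left side below by $c\chi(A-1)$. If $A\ge1$ and $\omega(y)=a$, use
\[
(y-a)/A+(a-y/A)=a(1-1/A).
\]
If $A<1$ and $\omega(y)=b$, use
\[
(b-y)+A(y/A-b)=b(1-A).
\]
In each case, $|y-\omega(y)|$ or $\operatorname{dist}(y/A,[a,b])$ is at least half of the right side. This proves \eqref{point}.

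\emph{Step 2: one bet in each window.} Fix $t\in[0,1]$ and let $\Upsilon_u=\E[G(R_0)+G(R_t)|\F_u]$. This is a nonnegative martingale with mean at most $Cg$. By Jensen's inequality, $\E[G(R_t)|\F_1]\ge G_0(X_1/X_t)$. Apply \eqref{point} with $y=X_1$ and $A=X_t$, condition on $\F_u$, and use Jensen's inequality for $\psi$. Almost surely,
\begin{equation}\label{pair}
\chi(X_t-1)\,\chi(X_u-\omega^*)\le C\Upsilon_u\qquad\text{for all }u\in[t,1].
\end{equation}
By the maximal inequality, the event that $|X_t-1|\ge\eta_0$ and $\max_{u\in[t,1]}|X_u-\omega^*|\ge\eta_0$ has probability at most $Cg$. Outside this event there are two cases.
\begin{itemize}
\item If $|X_t-1|<\eta_0$, then $t\le T_0$, and \eqref{pair} at $u=t$ gives $\chi(X_t-1)\le C\Upsilon_t$.
\item Otherwise $|X_u-\omega^*|<\eta_0$ on $[t,1]$. Then $\omega_0=\omega^*$ and $t>T_0$, and \eqref{pair} gives $\chi(X_t-\omega_0)\le C\Upsilon_t$.
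\end{itemize}
The same argument applies on $[k,k+1]$. Hence
\begin{equation}\label{onestep}
\E\,\chi\Big(\log\frac{X_{k+t}}{X_k}-\one_{\{t>T_k\}}\log\omega_k\Big)\le Cg,\qquad 0\le k\le N+2,\quad t\in[0,1].
\end{equation}

\emph{Step 3: the bets are equally spaced.} We have $R_{k+t}=R_k\,(X_{k+1+t}/X_{k+1})/(X_{k+t}/X_k)$. For $k\le N+1$, \eqref{onestep} thus gives
\begin{equation}\label{twostep}
\E\,\chi\big(\log R_{k+t}-\one_{\{t\le T_k\}}\log\omega_k-\one_{\{t>T_{k+1}\}}\log\omega_{k+1}\big)\le Cg .
\end{equation}
If $\one_{\{t>T_k\}}\ne\one_{\{t>T_{k+1}\}}$, the approximation of $R_{k+t}$ in \eqref{twostep} lies in $\{1,a^2,ab,b^2\}$. This set is disjoint from $\{a,b\}$. Since $g_{k+t}\le Cg$, that event has probability at most $Cg$. We may therefore replace every $T_k$ by $T_0$ in \eqref{onestep} and \eqref{twostep}. Adding $\log R_0,\dots,\log R_{k-1}$ to \eqref{onestep} gives \eqref{stair1}. Integrating \eqref{twostep} in $t$ gives \eqref{stair2}, because $\psi(y-\omega_k)\le C(G(y)+\chi(y-\omega_k))$.
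\end{proof}

Now let $2\le k\le N+1$. Since $T_0$ is $\F_1$-measurable, $t_{k-1}+h$ is a stopping time for every $h\ge0$. Put $\bar t_k=t_k-1/2$. By \eqref{stair2} there is a deterministic $h_*\in(0,1/2)$ such that $s_k=t_{k-1}+h_*$ satisfies
\begin{equation}\label{anchor}
\E\,\psi(R_{s_k}-\omega_k)\le Cg\qquad\text{for all these }k .
\end{equation}
Thus $\omega_k$ and $\omega(R_{s_k})$ differ with probability $O(g)$. \emph{We redefine $\omega_k$ as $\omega(R_{s_k})$}, which is $\F_{\bar t_{k+1}}$-measurable. The bounds \eqref{stair2} and \eqref{anchor} persist, and $\E[\omega_k\beta_{N+4}]$ changes by $O(\sqrt g)$. Define the bounded martingale $M^k_u=\E[\omega_k|\F_u]-1$, and write $d\langle M^k,\beta\rangle_u=n^k_u\,du$.

\begin{lem}\label{lem:corr}
For $2\le k\le N+1$ and $h\in(0,1/2]$,
\begin{gather}
\E(M^k_{\bar t_k})^2+\E\int_{\bar t_k}^{t_k}\Big((M^k_u)^2+(t_k-u+\eps^2)(n^k_u)^2\Big)du\le Cg,\label{energy}\\
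\E\int_{t_k-h}^{t_k}|n^k_u|\,du\le C\sqrt{g\log(1+h/\eps^2)},\label{crude}\\
J_\T=U_*-g+\eps\lambda\,\E\int_{\bar t_k}^{t_k}n^k_u\,du+O(\eps\sqrt g).\label{gain}
\end{gather}
\end{lem}

\begin{proof}
For $u=t_k-h$ we have $\E[R_u|\F_u]=1$, so $M^k_u=\E[\omega_k-R_u|\F_u]$. As $M^k$ is bounded, $(M^k_u)^2\le C\,\E[\psi(R_u-\omega_k)|\F_u]$. By \eqref{stair2}, $\E\int_{\bar t_k}^{t_k}(M^k_u)^2du\le Cg$. The Kunita--Watanabe decomposition gives
\[
\E(M^k_{\bar t_k})^2+\E\int_{\bar t_k}^u(n^k_t)^2dt\le\E(M^k_u)^2\le C .
\]
Integrating in $h$ and using $\eps^2\le g$ yields \eqref{energy}. The Cauchy--Schwarz inequality then gives \eqref{crude}.

For \eqref{gain}, take $s=k$ in \eqref{red2} and split $\beta_{N+4}$ at the times $\bar t_k$ and $t_k$. The first part contributes $\E[M^k_{\bar t_k}\beta_{\bar t_k}]=O(\sqrt g)$. The second contributes the integral in \eqref{gain}. It remains to show that $\E[\omega_k(\beta_{N+4}-\beta_{t_k})]=O(\sqrt g)$, and we may assume $g<1/2$.

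By \eqref{stair2}, for each $h\le1/2$ there is $h'\in(0,h)$ with $\Q(\omega(R_{t_{k-1}+h'})\ne\omega_k)\le Cg/h$. The variable $\omega(R_{t_{k-1}+h'})$ is $\F_{t_k+h}$-measurable, so $\E|\omega_k-\E[\omega_k|\F_{t_k+h}]|\le Cg/h$. H\"older's inequality with exponents $4/3$ and $4$ gives
\[
\big|\E[\omega_k(\beta_{t_k+2h}-\beta_{t_k+h})]\big|\le Cg^{3/4}h^{-1/4}.
\]
The sum over $h=2^jg\le1/2$, $j\ge0$, is $O(\sqrt g)$. The increment over $[t_k,t_k+g]$ also contributes $O(\sqrt g)$. Increments after $t_k+1/2$ are independent of $\omega_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}]
By \eqref{crude} and \eqref{gain}, $J_\T\le U_*-g+C\eps\sqrt{gL}$. Hence
\begin{equation}\label{gsmall}
g\le2(U_*-J_\T)+C\eps^2L .
\end{equation}
Apply this to the true fund, as explained before \eqref{Gbounds}. For large $\T$ we get $g\le2\Delta+C\eps^2L$. If $0\le Y\le1$ and $\E Y\le Cg$, then $\E^\PP Y\le\E Y+C\eps\sqrt{\E Y}\le Cg$. So \eqref{stair1} also holds under $\PP$, which is the assertion.
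\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}: the upper bound]
We may assume $J_\T\ge U_*$, so $g\le C\eps^2L$ by \eqref{gsmall}. Put $h_0=\eps^2L^4$ and $I_k=[\bar t_k,t_k-h_0]$. Average \eqref{gain} over $k$, and use \eqref{crude} with $h=h_0$:
\begin{equation}\label{JA}
J_\T=U_*-g+\frac{\eps\lambda\,\mathcal A}{N-2}+o(\eps^2L),\qquad\mathcal A:=\sum_{k=3}^N\E\int_{I_k}n^k_u\,du .
\end{equation}
We bound $\mathcal A$ by testing the deviations of the window returns against a Gaussian process.

\emph{Step 1: the test process.} Let $\kappa_k=\kappa(\omega_k)$. A function on $\{a,b\}$ is affine, so
\begin{equation}\label{kap}
\E[\kappa_k|\F_u]=\bar\kappa+O(|M^k_u|).
\end{equation}
Let $c_k=1/(\kappa_{k-1}+\bar\kappa)$ for $3\le k\le N$, and $c_2=c_{N+1}=0$. Each $c_k$ is $\F_{\bar t_k}$-measurable. By \eqref{energy}, $\E\,\omega_k=1+O(\sqrt g)$, so $\E c_k=K/\lambda^2+o(1)$ for $3\le k\le N$. For $u\in I_k$ put
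\[
\zeta^k_u=\int_{\bar t_k}^u\frac{d\beta_t}{t_k-t}.
\]
The variable $\zeta^k_{t_k-h}$ is centered Gaussian, independent of $\F_{\bar t_k}$, with variance at most $1/h$. For $2\le k\le N$ and $s=t_k-h\in I_k$, abbreviate
\[
M=M^k_s,\quad M'=M^{k+1}_{s+1},\quad\zeta=\zeta^k_s,\quad\zeta'=\zeta^{k+1}_{s+1},\quad\Theta=c_{k+1}\zeta'-c_k\zeta .
\]
The probability that $|\zeta|+|\zeta'|>Lh_0^{-1/2}$ is at most $Ce^{-cL^2}$. With \eqref{energy} this gives
\begin{equation}\label{cubic}
\E\int_{I_k}(M^2+M'^2)(|\zeta|+|\zeta'|)\,ds\le CgLh_0^{-1/2}+O(\eps)=O(\eps).
\end{equation}

\emph{Step 2: linearization.} Fix $\eta>0$. Let $z=R_s/\omega_k-1$ if this number lies in $[-\eta_1,\eta_1]$, and $z=0$ otherwise. For small $\eta_1>0$, Taylor's formula gives
\begin{equation}\label{zG}
\kappa_kz^2\le2(1+\eta)\,G(R_s).
\end{equation}
Let $e=\E[R_{s_k}-\omega_k|\F_s]$ and $e'=\E[R_{s_{k+1}}-\omega_{k+1}|\F_{s+1}]$. By the martingale property, $X_s/X_{s_k}=1+M+e$ and $X_{s+1}/X_{s_{k+1}}=1+M'+e'$. Since $s_{k+1}=s_k+1$,
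\[
\frac{R_s}{\omega_k}=\frac{R_{s_k}}{\omega_k}\cdot\frac{1+M'+e'}{1+M+e}.
\]
Put $\hat e=(|e|+|e'|+|R_{s_k}-\omega_k|)\wedge1$. Then
\[
|z-(M'-M)|\le C_\eta(\hat e+M^2+M'^2).
\]
Indeed, this is a Taylor estimate when $\hat e$, $M$ and $M'$ are small, and the left side is always bounded. By \eqref{anchor}, $\E\hat e^2\le Cg$ uniformly in $h$. Hence $\E\int_{I_k}\hat e|\Theta|ds\le C\sqrt g\int_0^1h^{-1/2}dh$. Together with \eqref{cubic},
\begin{equation}\label{lin}
\E\int_{I_k}\kappa_kz\Theta\,ds=\E\int_{I_k}\kappa_k(M'-M)(c_{k+1}\zeta'-c_k\zeta)\,ds+O(\sqrt g).
\end{equation}

\emph{Step 3: the four products in \eqref{lin}.} Condition on $\F_{\bar t_{k+1}}$. The term with $M\zeta'$ vanishes. In the term with $M'\zeta$ we may replace $M'$ by $M^{k+1}_{\bar t_{k+1}}$, so it is $O(\sqrt g)$ by \eqref{energy}. In the term with $M\zeta$ we may replace $\kappa_k$ by $\bar\kappa$ at a cost $O(\eps)$, by \eqref{kap} and \eqref{cubic}. For any bounded $\F_{\bar t_k}$-measurable $Y$,
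\[
\E\Big[Y\int_{I_k}M^k_u\zeta^k_u\,du\Big]=\E\Big[Y\int_{I_k}n^k_u\Big(1-\frac{h_0}{t_k-u}\Big)du\Big]=\E\Big[Y\int_{I_k}n^k_u\,du\Big]+O(\sqrt g).
\]
The last step uses \eqref{energy} and $\int_{h_0}^\infty h_0^2h^{-3}dh=1/2$. So \eqref{lin} equals
\[
\E\Big[\kappa_kc_{k+1}\int_{I_{k+1}}n^{k+1}_u\,du\Big]+\E\Big[\bar\kappa c_k\int_{I_k}n^k_u\,du\Big]+O(\sqrt g).
\]
Since $(\kappa_{k-1}+\bar\kappa)c_k=1$ for $3\le k\le N$, summation gives
\begin{equation}\label{Aid}
\sum_{k=2}^N\E\int_{I_k}\kappa_kz\Theta\,ds=\mathcal A+O(\sqrt g).
\end{equation}

\emph{Step 4: conclusion.} The intervals $I_2,\dots,I_N$ are disjoint and lie in $[1,N+1]$. By \eqref{zG} and \eqref{red2},
\[
\sum_{k=2}^N\E\int_{I_k}\kappa_kz^2ds\le2(1+\eta)Ng+O(\eps\sqrt g).
\]
In $\E[\kappa_k\Theta^2]$ the cross term vanishes. Replacing $\kappa_k$ by $\bar\kappa$ in the term with $\zeta^2$ costs at most $C\,\E\int_{I_k}|M|\zeta^2ds\le C\sqrt{g/h_0}=o(1)$. As $\int_{h_0}^{1/2}dh/h\le2L$,
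\[
\sum_{k=2}^N\E\int_{I_k}\kappa_k\Theta^2ds\le2L\sum_{k=3}^N\E[(\kappa_{k-1}+\bar\kappa)c_k^2]+o(1)=2(N-2)L\Big(\frac K{\lambda^2}+o(1)\Big).
\]
Put $K'=(1+\eta)KN/(N-2)$. The Cauchy--Schwarz inequality in \eqref{Aid}, followed by \eqref{JA}, gives
\[
J_\T-U_*\le-g+2\eps\sqrt{K'gL}+o(\eps^2L)\le K'\eps^2L+o(\eps^2L).
\]
The error is uniform in the portfolio and in large $\T$. Let $\eps\to0$, then $\eta\to0$ and $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}: the lower bound]
Use $v^\eps$, with $\omega_k$ as in \eqref{burst} and $c_k=1/(\kappa(\omega_{k-1})+\bar\kappa)$. This control is a bounded nonnegative multiple of $\be$. It is therefore a portfolio, and $X$ has the relaxed dynamics. Fix $k\ge2$ and construct $\Q$ with origin $k-1$. All estimates below are uniform in $k$.

Each period return lies in $[a,b]$. Under the measure $\Q$ started at the beginning of its period, it has conditional mean $1$ and lies in $\{a,b\}$ with conditional probability at least $1-\eps^3$. Hence the laws of $\omega_{k-1}$ and $\omega_k$ tend to $(1-q,q)$. The variance of $\log X$ accumulated between $k-1$ and $k-h_0$ is $O(L^{-4})$. So trading stops before $k-h_0$ with probability at most $Ce^{-cL^4}$.

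Let $s=k-h$ with $h\in(0,1)$. Since $R_s\in[a^2/b,b^2/a]$, we may replace $\omega(R_s)$ by $R_s$ in \eqref{red1}. The covariance there becomes
\[
\E\int_s^{s+1}\frac{X_u}{X_s}|v^\eps_u|\,du\ge\eps\lambda\,\E[c_k]\log\frac{h\wedge\frac12}{h_0}-o(\eps).
\]
After integration in $h$, the gain in \eqref{red1} is at least $(2K+o(1))\eps^2L$.

For the cost, let $h>\eps^2$, $M=X_s/X_{k-1}-1$ and $M'=X_{s+1}/X_k-1$. Outside an event of probability $\eps^3$ we have $R_s=\omega_k(1+M')/(1+M)$. Then, for any $\eta>0$,
\[
G(R_s)\le\tfrac12(1+\eta)\kappa(\omega_k)(M'-M)^2+C_\eta(|M|^3+|M'|^3).
\]
The cross term has mean zero, and $\E[\kappa(\omega_k)|\F_s]=\bar\kappa+O(|M|+\eps^3)$. Put $d=\eps^2\lambda^2/(h\vee h_0)=o(1)$. Then
\[
\E[M^2|\F_{k-1}]\le(1+o(1))c_k^2d,\qquad\E[M'^2|\F_k]\le(1+o(1))c_{k+1}^2d,
\]
and the third absolute moments are $O(d^{3/2})$. Since $\E[\kappa(\omega_k)c_{k+1}^2]+\bar\kappa\,\E[c_k^2]\to K/\lambda^2$,
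\[
g_s\le\tfrac12(1+\eta+o(1))\frac{K\eps^2}{h\vee h_0}+C\eps^3 .
\]
The windows with $h\le\eps^2$ cost $O(\eps^2)$ in total. Hence $\int_{k-1}^kg_sds\le(1+\eta+o(1))K\eps^2L$, and the integrated error in \eqref{red1} is $O(\eps^2\sqrt L)$. As $\eta$ is arbitrary, $J^{\rm roll}(v^\eps)\ge U_*+(K+o(1))\eps^2L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:per}]
Put the origin at the start of any period, and write $\omega=\omega(R_0)$. By \eqref{Gbounds}, $\E\,\omega=1+O(\sqrt{g_0})$. Therefore
\begin{align*}
\E[\omega\beta_{N+4}]&=\E[(\omega-a)(\beta_1-z_q)]+z_q(b-a)q+O(\sqrt{g_0})\\
&\le(b-a)\big(\E(\beta_1-z_q)^++z_qq\big)+O(\sqrt{g_0})=(b-a)(2\pi)^{-1/2}e^{-z_q^2/2}+O(\sqrt{g_0}).
\end{align*}
The upper bound follows from \eqref{red1}, since $-g_0+C\eps\sqrt{g_0}\le C\eps^2$.

The claim $a+(b-a)\one_{\{\beta_1>z_q\}}$ has price $1$. It is replicated by a nonnegative multiple of $\be$, with wealth in $[a,b]$. Its expected reward is $U_*+\lambda(b-a)(\PP(\beta_1>z_q)-q)$, which has the stated expansion. Stopping the replication just before time $1$ gives bounded portfolios whose rewards converge to this value. Repeating them in every period proves the lower bound.
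\end{proof}

\subsection{Proofs in Section \ref{sec:concave}}

From now on, $\E$ is again expectation under $\PP$.

\begin{proof}[Proof of Theorem \ref{thm:concave}]
Put $f(z)=U(y_0e^z)$, so that $f'(0)=1$, $f''(0)=1-\rho$ and $f'''(0)=(1-\rho)^2-\dot\rho$. For a window $(s,t)$ let
\[
\varphi_u=(1-\gamma)\one_{\{u<s\}}+\one_{\{s\le u<t\}},\qquad Y_u=\int_0^u\varphi\,d\ell=\ell_{u\wedge t}-\gamma\ell_{u\wedge s}.
\]
Its reward is $f(Y_t)$. Choose $\eta>0$ such that $f$ is $C^5$ on $[-2\eta,2\eta]$, with $f'>0$ and $f'-f''>0$ there. Let $\|\cdot\|$ be the $L^2$ norm for the probability $\mathbb M=\delta e^{-\delta u}du\otimes\PP$. A star denotes the running maximum of the absolute value. By \eqref{calendar}, $m$ is bounded above and away from $0$, and $|\Lambda_u(\ell)|\le C\ell^*_u$. All estimates below are uniform in the portfolio.

\emph{Step 1: localization.} Define
\[
\varsigma=\inf\Big\{u:|\ell_u|\ge\eta\ \text{ or }\int_0^u|v-\theta m\be|^2\ge1\Big\},\qquad h_u=(v_u-\theta m(u)\be)\one_{\{u<\varsigma\}}.
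\]
Up to time $\varsigma$, $\ell$ coincides with $\tilde\ell=\theta Z+\theta^2d+\Delta$, where
\[
d_u=\int_0^u\Big(m-\frac{m^2}2\Big),\qquad\Delta_u=\int_0^uh\cdot dW+\int_0^u\Big(h\cdot(\xi-\theta m\be)-\frac{|h|^2}2\Big).
\]
We have $\|\Delta^*\|\le C\|h\|$. This follows from Doob's inequality, the bound $\int|h|^2\le1$, and Young's convolution inequality in the form $\|\int_0^\cdot|h|\|\le2\|h\|/\delta$. The process $\Gamma_u=1+u+Z^*_u$ has all moments under $\mathbb M$, and $\tilde\ell^*\le C\theta\Gamma+\Delta^*$. By Chebyshev's inequality,
\begin{equation}\label{stop}
\E\,e^{-\delta\varsigma}=\mathbb M(u\ge\varsigma)\le C(\|h\|^2+\theta^6).
\end{equation}

\emph{Step 2: trading after $\varsigma$.} Let $\mathcal Z_u=\exp(-\theta\,\be\cdot W_u-\theta^2u/2)$. The positive process $\mathcal Ze^Y$ has relative drift
\[
\varphi\,(v\cdot\xi-\theta\,v\cdot\be)-\tfrac12\varphi(1-\varphi)|v|^2\le0,
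\]
so it is a supermartingale. With H\"older's inequality and \eqref{calendar}, this shows that the positive part of the reward is integrable for small $\theta$.

Let $\Phi_U(y)=\sup_z(U(z)-zy)$. It is continuous, and $U(1)-y\le\Phi_U(y)\le C(1+y^{-p/(1-p)})$. On $\{\varsigma<t\}$, put $y=U'(y_0e^{Y_\varsigma})$, which lies in a fixed compact subset of $(0,\infty)$. The supermartingale property gives
\[
\E[f(Y_t)|\F_\varsigma]-f(Y_\varsigma)\le\E[\Phi_U(y\mathcal Z_t/\mathcal Z_\varsigma)|\F_\varsigma]-\Phi_U(y)\le\Psi(\theta^2(t-\varsigma)),
\]
for a deterministic nondecreasing $\Psi$ with $\Psi(0+)=0$ and $\Psi(z)\le Ce^{Cz}$. By \eqref{calendar}, the $\nu$-integral of the right side over $\{t>\varsigma\}$ is at most
\[
Ce^{-\delta\varsigma}\sum_{i\ge0}e^{-\delta i}\Psi(\theta^2(i+1))=o(1)\,e^{-\delta\varsigma}.
\]
So \eqref{stop} yields
\begin{equation}\label{after}
J(v)\le J(v\one_{[0,\varsigma)})+o(\theta^4+\|h\|^2).
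\end{equation}

\emph{Step 3: trading before $\varsigma$.} For $u<\varsigma$ put
\[
A_u=\int\varphi_uf'(Y_u)\,d\nu,\qquad B_u=\int\big(\varphi_uf'(Y_u)-\varphi_u^2f''(Y_u)\big)d\nu .
\]
Both lie between $ce^{-\delta u}$ and $Ce^{-\delta u}$. By It\^o's formula and \eqref{cone},
\begin{equation}\label{ito}
J(v\one_{[0,\varsigma)})=\E\int_0^\varsigma\Big(A\,v\cdot\xi-\frac B2|v|^2\Big)du\le\theta^2\,\E\int_0^\varsigma\frac{A^2}{2B}du-\frac12\E\int_0^\varsigma B\Big|v-\theta\frac AB\be\Big|^2du .
\end{equation}
Equality holds if $v$ is a nonnegative multiple of $\be$.

Let $P_u(\ell)=P^0_u+P^1_u(\ell)+P^2_u(\ell,\ell)$ be the second-order Taylor polynomial of $A_u^2/(2B_u)$ in the path $\ell$. Its forms are deterministic and do not depend on $\theta$. They have norm at most $Ce^{-\delta u}$ with respect to $\ell^*_u$, and the remainder is $O(e^{-\delta u}(\ell^*_u)^3)$. Since $\ell^*\le\eta$ before $\varsigma$,
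\[
\Big|\frac{A_u^2}{2B_u}\one_{\{u<\varsigma\}}-P_u(\tilde\ell)\Big|\le Ce^{-\delta u}\big(\theta^3\Gamma_u^4+(\Delta^*_u)^2+\one_{\{u\ge\varsigma\}}\big).
\]
The stochastic integrals in $\tilde\ell$ do not contribute to $\E P^1_u(\tilde\ell)$. Put $J_2=\int P^0_udu$ and $J_4=\int(P^1_u(d)+\E P^2_u(Z,Z))du$. Using \eqref{stop}, we obtain
\begin{equation}\label{first}
\E\int_0^\varsigma\frac{A^2}{2B}du=J_2+\theta^2J_4+O(\theta^3+\theta\|h\|+\|h\|^2).
\end{equation}

Next, for $i=1,2$,
\[
\int\varphi_u^iY_u\,d\nu=(1-\gamma)w_i\ell_u+\gamma\nu_o(\ell_u-\bar\ell_u).
\]
At $\ell=0$ we have $A=w_1$ and $B=w$. The linear part of $A_u/B_u$ is
\[
w^{-2}\Big(w_1f'''(0)\int\varphi_u^2Y_u\,d\nu-w_2f''(0)^2\int\varphi_uY_u\,d\nu\Big).
\]
This equals $\Lambda_u(\ell)$, because $w_1-w_2=\gamma(1-\gamma)\nu_f$. So $A/B=m+\Lambda(\ell)+O((\ell^*)^2)$. Before $\varsigma$ we also have $(\ell^*)^2+|\Lambda(\ell-\theta Z)|\le C(\theta^2\Gamma^2+\Delta^*)$. Hence, on $\{u<\varsigma\}$, the process $v-\theta(A/B)\be$ differs from $h-\theta^2\Lambda(Z)\be$ by a term of norm $O(\theta^3+\theta\|h\|)$. Combining this with \eqref{after}, \eqref{ito} and \eqref{first},
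\begin{equation}\label{master}
J(v)\le\theta^2J_2+\theta^4J_4-\Pi+o(\theta^4+\|h\|^2),\qquad\Pi:=\frac12\E\int_0^\varsigma B\,|h-\theta^2\Lambda(Z)\be|^2du .
\end{equation}
Note that $\Pi\ge c\|h\|^2-C\theta^4$. Thus any family with $J(v)\ge\theta^2J_2-C\theta^4$ has $\|h\|=O(\theta^2)$.

Suppose now that $v$ is a nonnegative multiple of $\be$ with $|v|\le C\theta$. Then \eqref{master} holds with equality. Indeed, $\ell^*/\theta$ has bounded moments under $\mathbb M$, so $\E e^{-\delta\varsigma}=O(\theta^{12})$. Assumption \ref{ass2} gives $\E\int f(Y_t)^2d\nu\le C$ for small $\theta$. By the Cauchy--Schwarz inequality, $J(v)-J(v\one_{[0,\varsigma)})=O(\theta^6)$.

\emph{Step 4: conclusion.} The rule $\hat v$ is a bounded Lipschitz functional of $\ell$, so the closed-loop equation has a unique strong solution. For this rule $\|h\|=O(\theta^2)$. The truncation changes $\Lambda(\ell)$ by $O((\ell^*)^2)$, so $\Pi=O(\theta^6)$. By \eqref{master} and its equality case, $J(\hat v)$ and $V$ both equal $\theta^2J_2+\theta^4J_4+o(\theta^4)$. This proves (2).

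For a family as in (3), \eqref{master} gives $\|h\|=O(\theta^2)$ and $\Pi=o(\theta^4)$. Also $\mathbb M(u\ge\varsigma)\to0$ and $\|\Lambda(\tilde\ell-\theta Z)\|=O(\theta^2)$. This proves (3).

For $v=\theta m\be$ we have $h=0$ and $\Pi=\theta^4\mathcal G(\nu)+o(\theta^4)$. Conversely, take any deterministic family that does at least as well. Then $\|h\|=O(\theta^2)$. Fix $\T$. The event $\Omega_\theta=\{\varsigma>\T,\ \ell^*_\T\le\sqrt\theta\}$ has probability tending to $1$. On this event and on $[0,\T]$, $h$ equals a deterministic function and $B\ge(1-o(1))w$. Therefore
\[
\theta^{-4}\Pi\ge\frac{1-o(1)}2\int_0^\T w(u)\inf_{y\in\mathbb R^n}\E\big[\one_{\Omega_\theta}|y-\Lambda_u(Z)\be|^2\big]du\longrightarrow\frac12\int_0^\T w(u)\,\E[\Lambda_u(Z)^2]\,du,
\]
because $\Lambda_u(Z)$ is centered Gaussian. Letting $\T\to\infty$ gives $V^{\rm det}=\theta^2J_2+\theta^4(J_4-\mathcal G(\nu))+o(\theta^4)$. This proves (1).
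\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $F_u(y)=\nu(s\le u-y,\ u<t)/\nu_o(u)$ be the fraction of open windows of age at least $y$. By the It\^o isometry,
\[
\E(Z_u-\bar Z_u)^2=\int_0^uF_u(y)^2m(u-y)^2dy .
\]

(1) For both calendars, $\nu_o=\delta\tau e^{-\delta u}(1+O(\delta))$ and $\nu_f=e^{-\delta u}(1+O(\delta))$, uniformly in $u$. Up to factors $1+O(\delta)$, the functions $m$ and $e^{\delta u}w$ and the nonzero coefficient in \eqref{case1} or \eqref{case2} are therefore constant in $u$ and the same for both calendars. For $\nu^{\rm per}$, $\int F_u^2\,dy$ is the time since the last evaluation, whose average is $\tau/2$. For $\nu^{\rm roll}$ and $u\ge\tau$, we have $F_u(y)=(1-y/\tau)^+(1+O(\delta))$, so $\int F_u^2\,dy\to\tau/3$. The interval $[0,\tau]$ has relative weight $O(\delta)$. Hence the ratio tends to $2/3$.

(2) For $\gamma=1$ we have $m=1/\rho$ and $w=\rho\nu_o$. Thus
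\[
\mathcal G(\nu)=\frac{\dot\rho^2}{2\rho^5}\int_0^\tau\!\int_0^\infty F_u(y)^2\nu_o(u)\,du\,dy .
\]
By Fubini's theorem, $\int F_u(y)\nu_o(u)du=\tau-y$ and $\int\nu_o(u)du=\tau$. The Cauchy--Schwarz inequality and $F_u\le1$ place the inner integral between $(\tau-y)^2/\tau$ and $\tau-y$. So the double integral lies between $\tau^2/3$ and $\tau^2/2$. The periodic calendar attains the upper bound, since there $F_u$ takes only the values $0$ and $1$.
\end{proof}

\end{document}
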